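# Bounded Interplay between Sparsity and Quantization: From Tensors to Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerators store the weights of deep neural networks in formats that are both sparse and quantized. Developers would like to know that a layer which tolerates each compression separately also tolerates their combination. Harma et al. (2025) showed that the errors of magnitude pruning and rounding can compound in a dot product. This leaves open how far the errors can compound, and whether better algorithms prevent it. We answer both questions for the output error of a linear layer whose activations have a given spectrum and an unknown orientation.

Consider 2:4 sparsity with a scale shared by blocks of $B$ weights, and let $L$ be the ratio of the largest to the smallest nonzero value of the element format. We prove that the largest ratio of the optimal joint error to the sum of the two optimal individual errors is $\Theta(\sqrt{L+B/L})$, with no dependence on the size of the layer. The bound relies on each sparsity group lying inside one block. For 50% unstructured sparsity with block scales, the ratio is $\Theta(\sqrt m)$ for layers with $m$ rows.

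Even in the bounded case, both sequential orders can lose a factor of order $\sqrt m$ when every stage is solved optimally. We avoid this loss by merging the outputs of an arbitrary pruner and an arbitrary quantizer. We also give a polynomial-time algorithm whose error is within a universal constant of the joint optimum.

## 1 Introduction

The cost of serving large models has moved two compression methods into hardware. N:M sparsity keeps at most $N$ weights in each group of $M$. Block-wise quantization stores short elements that share one scale. The two are usually developed and evaluated separately, and then deployed together.

Harma et al. (2025) examined whether this practice is sound. They call two compressions *orthogonal* if the combined error is at most the sum of the individual errors. They proved this inequality for the weight tensor when magnitude pruning precedes max-scaled quantization. They also gave a two-dimensional example in which it fails for a dot product, in either order. They left the cases in which orthogonality survives, and the theory of second-order methods, to future work.

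Their example exceeds the sum by four percent and concerns two particular algorithms. It does not tell us whether the excess can grow with the layer. Nor does it tell us whether the fault lies with the algorithms or with the format.

In this paper, we compare the *optimal* errors of sparsity, of quantization and of their combination. Two observations drive the analysis. **First**, a pruner can cancel its error by making small changes to the surviving weights, and a block with a large scale cannot represent those changes. **Second**, if competing weights share a scale, a small deleted weight can instead occasionally take the slot of a large one. The cost of this exchange is bounded by the dynamic range of the format. Our contributions are as follows.

- **A sharp orthogonality law.** When groups lie inside blocks, the optimal errors are subadditive up to a factor that depends only on the format. For 2:4 sparsity we determine this factor up to universal constants, for all integer and minifloat elements and all block sizes (Theorems 3.6 and 3.7).
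- **The role of alignment.** When several blocks share a sparsity budget, the factor can grow as the square root of the number of rows, the fastest growth possible (Theorem 3.8).
- **Failure of both orders.** Each sequential pipeline can be polynomially worse than the joint optimum, even with optimal stages (Theorem 3.9).
- **Near-optimal joint compression.** A convex program determines the joint optimum up to a universal constant. It can be rounded efficiently, with no extra nonzeros or bits (Theorem 3.10).
- **Second-order objectives.** The orthogonality law extends to damped calibrated objectives, with a dependence on the damping that we show is optimal (Theorem 3.11).

## 2 Related work

**Quantization.** We study shared-scale formats such as per-channel integers, HBFP and the microscaling formats (Rouhani et al., 2023). GPTQ (Frantar et al., 2023) quantizes against a calibrated covariance. WaterSIC (Lifar et al., 2026) comes within 0.255 bit of the information-theoretic limit for Gaussian weights at high rate. Our results concern arbitrary weights in a fixed format.

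**Sparsity.** SparseGPT (Frantar & Alistarh, 2023) compensates for pruning by updating the surviving weights. Achlioptas & McSherry (2007) analyzed random sparsification and random quantization in the operator norm, and Achlioptas et al. (2013) and Braverman et al. (2021) improved the sampling distributions. Those guarantees are worst-case bounds or comparisons with other sampling schemes, rather than comparisons with the best compressed matrix. Chmiel et al. (2023) use unbiased magnitude-proportional selection for N:M sparsity, which is one step of our merging procedure.

**Combining sparsity and quantization.** The closest work is Harma et al. (2025), whose notion of orthogonality we adopt. Kim et al. (2026) propose applying the weaker compression first, and support this with experiments and with theorems under structural assumptions. Qin (2026) compares the tensor errors of 2:4 and dense formats. We know of no earlier size-independent bound on the optimal joint output error in terms of the two individual optima.

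**Matrix rounding.** Our upper bounds avoid logarithms of the dimension by using the solution of the Kadison–Singer problem (Marcus et al., 2015). For efficient versions we use the algorithm of Ezeunala & Jiang (2026); see also Kathuria (2026). We apply it through repeated halving, a standard device (Nitzan et al., 2016). These tools are not contributions of this paper.

## 3 Orthogonality of sparsity and quantization at the layer level

This section defines the formats and the error measure and states our results. All proofs not given here are in Appendix A. Throughout, $W\in\mathbb R^{m\times n}$ is a weight matrix, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm.

**Definition 3.1 (Block-wise quantization).** An *alphabet* is a finite set $A=-A\subset\mathbb Z$ that contains $0$ and $1$, and in which every $a\in A$ satisfies
$$a\in 2A\qquad\text{or}\qquad \{a-1,\,a+1\}\subset 2A. \tag{1}$$
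Its *range* is $L=\max A$. The set of scales $\mathcal S\subset(0,\infty)$ contains $1$ and is closed under doubling. Each row is cut into consecutive *blocks* of $B$ entries. A matrix is *quantized* if each block of each row lies in $sA^B$ for some $s\in\mathcal S$.

Signed $b$-bit integers form an alphabet with $L=2^{b-1}-1$. A minifloat format with subnormals also forms one, in units of its smallest positive value. The scales may be the powers of two or all positive reals. The scale belongs to the stored block and need not be the one that the original weights would receive.

**Definition 3.2 (Sparsity and alignment).** Let $1\le N<M$. Each row is also cut into consecutive *groups* of $M$ entries. A matrix is *sparse* if each group has at most $N$ nonzeros. The format is *aligned* if $M$ divides $B$. We write
$$\Lambda=L+\frac BL,\qquad K=\text{the least power of two with }K\ge M/N .$$
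Thus $K=2$ for 2:4 sparsity.

If the activations $x$ have second-moment matrix $H$, a weight error $E$ causes the output error $\mathbb E|Ex|^2=\operatorname{tr}(EHE^\top)$. The transformations analyzed by Harma et al. do not see the activations. Accordingly, we fix the eigenvalues of $H$ and take the worst case over its eigenvectors. Section 3.5 adds calibration data.

**Definition 3.3 (Layer error).** For a nonzero spectrum $\lambda_1\ge\dots\ge\lambda_n\ge0$, let
$$\|E\|_\lambda^2=\max_{H\text{ with eigenvalues }\lambda}\operatorname{tr}(EHE^\top)=\sum_k\lambda_k\,\sigma_k(E)^2 .$$

A flat spectrum gives the Frobenius norm, which is the tensor-level error. The spectrum $(1,0,\dots,0)$ gives the operator norm, which is the worst output error over unit inputs. The activations may themselves be quantized by a map $q$. In that case $Wx-Uq(x)=(W-U)q(x)+W(x-q(x))$, and the last term does not depend on the compressed weights $U$.

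**Definition 3.4 (Interplay factor).** Let $S_\lambda(W)$, $Q_\lambda(W)$ and $J_\lambda(W)$ be the infimum of $\|W-U\|_\lambda$ over matrices $U$ that are, respectively, sparse, quantized, and both. Sparse matrices may have arbitrary real entries. The *interplay factor* $\Gamma$ of a format is the least constant such that
$$J_\lambda(W)\le\Gamma\,\big(S_\lambda(W)+Q_\lambda(W)\big)$$
for all matrices $W$ of all sizes and all spectra $\lambda$.

### 3.1 Tensor-level analysis

We begin with the analogue, for optimal errors, of Theorem 3.5 of Harma et al.

**Proposition 3.5.** *For a flat spectrum, $J_\lambda\le S_\lambda+Q_\lambda$. For every spectrum, $J_\lambda\le\sqrt m\,(S_\lambda+Q_\lambda)$.*

*Proof.* Given a sparse $V$ and a quantized $Z$, let $U$ equal $Z$ on the support of $V$ and zero elsewhere. Then $U$ is sparse and quantized, and $\|W-U\|_F^2\le\|W-V\|_F^2+\|W-Z\|_F^2$. For general spectra, use $\|E\|_\lambda^2\le\lambda_1\|E\|_F^2\le m\|E\|_\lambda^2$. ∎

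The question is whether the factor $\sqrt m$ can be removed. The answer depends on alignment.

### 3.2 Layer-level analysis

**Theorem 3.6 (Merging).** *Let the format be aligned, let $V$ be any sparse matrix, and let $Z$ be any quantized matrix. There is a sparse and quantized matrix $U$ such that*
$$\|U-Z\|_\lambda\le 9K\sqrt\Lambda\;\|V-Z\|_\lambda\qquad\text{for all spectra }\lambda\text{ simultaneously.}$$
*Consequently,*
$$J_\lambda(W)\le Q_\lambda(W)+9K\sqrt\Lambda\,\big(S_\lambda(W)+Q_\lambda(W)\big).$$
*For the operator norm alone, $9$ can be replaced by $3$. With a larger universal constant in place of $9$, a randomized algorithm computes $U$ from rational $V$, $Z$ and the scales of $Z$ in expected polynomial time, with probability at least $0.99$.*

The procedure never reads $W$, so it combines any pruner with any quantizer. Its starting point is that every nonzero entry of $Z$ at a position deleted by $V$ contributes at least one full quantization step to $V-Z$. This contribution pays for the variance of an unbiased exchange with a surviving weight of the same group. The exchange may overflow the alphabet, so the scale of the block is occasionally raised. Exchanges produce the term $L$ in $\Lambda$, and changes of scale produce the term $B/L$.

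The next theorem shows that no algorithm avoids either term.

**Theorem 3.7 (Sharpness).** *Every aligned format with $2\le N\le M-2$ has $\Gamma\ge\sqrt{L-1/2}$. For 2:4 sparsity, with any alphabet, any set of scales and any block size divisible by four,*
$$\frac1{14}\sqrt{L+\frac BL}\;\le\;\Gamma\;\le\;19\sqrt{L+\frac BL}.$$
*The lower bounds hold in the operator norm.*

For $b$-bit integers this reads $\Gamma=\Theta\big(\sqrt{2^b+B\,2^{-b}}\big)$. Without alignment, weights with unrelated scales compete for the same slots, and Proposition 3.5 can be tight.

**Theorem 3.8 (Unaligned formats).** *Suppose that $B\ge2$ divides $M$ and that $2\le N\le M-B$. For every power of four $m\ge4$, there is a matrix with $m$ rows for which, in the operator norm,*
$$J\ge\tfrac12\sqrt m\,(S+Q)>0 .$$
*The same holds for 50% unstructured sparsity with blocks of any fixed size $B\ge2$, whether the budget applies to each row or to the whole matrix.*

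Theorem 3.8 holds for every alphabet, so no fixed increase in precision restores a size-independent bound.

### 3.3 Order of sparsity and quantization

Theorem 3.6 shows that a good joint solution exists. Neither sequential order needs to find one.

**Theorem 3.9 (Both orders fail).** *Let the format be aligned, with $2\le N\le M-2$ and $L\ge3$. For every power of four $m\ge4$, there is a matrix $W$ with $m$ rows that has the following properties in the operator norm.*

1. *The joint optimum satisfies $J(W)\le3K\sqrt{\Lambda m}$.*
2. *(S→Q) The optimal sparse approximation $V$ of $W$ is unique. Every quantized matrix that vanishes wherever $V$ does has error at least $m/2$.*
3. *(Q→S) The optimal quantized approximation is $W$ itself. Every sparse matrix obtained from it by deleting entries has error at least $m/(2\sqrt{N+1})$.*

Item 2 allows optimal compensation in both stages. The loss is caused by committing to the mask before accounting for the quantization grid.

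### 3.4 Joint compression

Merging compares the joint error with $S+Q$. We can also compete with $J$ itself, with a constant that does not depend on the format. Here the scales are given as a finite list, as they are in hardware, and neither (1) nor closure under doubling is needed.

**Theorem 3.10 (Near-optimal joint compression).** *Let the format be aligned, with the alphabet and scales given as finite lists. There is a convex program of polynomial size, with optimal value $R^2$, such that*
$$R\le J_\lambda(W)\le9R .$$
*For the operator norm, $J(W)\le3R$. On rational input, a randomized algorithm running in expected polynomial time returns a sparse and quantized $U$ that, with probability at least $0.99$, satisfies*
$$\|W-U\|_\lambda\le C\,J_\lambda(W),$$
*where $C$ is a universal constant.*

The program chooses probabilities for scales, masks and values together. It controls the mean of the error and its second moments along rows, columns and blocks. Unlike the merging procedure, it permits a biased error.

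### 3.5 Calibrated objectives

Suppose that the second-moment matrix of the activations is a known $H_0\succeq0$ plus an unknown part with spectrum $\lambda$. Define
$$\mathcal L(E)^2=\operatorname{tr}(EH_0E^\top)+\|E\|_\lambda^2,\qquad \kappa=\frac{\max_j (H_0)_{jj}}{\frac1n\sum_k\lambda_k}.$$
For flat $\lambda$, this is the damped objective used by GPTQ and SparseGPT. The parameter $\kappa$ involves only the diagonal of $H_0$.

**Theorem 3.11.** *Let the format be aligned, and define $S,Q,J$ using $\mathcal L$. Then*
$$J\le12K\sqrt{(1+\kappa)\Lambda}\;(S+Q).$$
*If $2\le N\le M-2$, then for every $\kappa>0$ there is an instance with flat $\lambda$ and $J\ge\sqrt{\kappa/2}\,(S+Q)>0$.*

For each such format, the worst ratio is therefore $\Theta(\sqrt\kappa)$ as $\kappa\to\infty$.

## 4 Consequences for common formats

Table 1 evaluates Theorems 3.6 and 3.7 for 2:4 sparsity. Its entries are proved bounds, not measurements.

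**Table 1.** Bounds on the largest ratio $J/(S+Q)$ in the operator norm, ignoring overflow of the shared scale.

| Elements | $L$ | $B$ | Lower bound $\sqrt{L-1/2}$ | Upper bound $1+6\sqrt\Lambda$ |
|---|---|---|---|---|
| INT4 | 7 | 32 | 2.5 | 22 |
| FP4 (E2M1) | 12 | 32 | 3.3 | 24 |
| INT6 | 31 | 64 | 5.5 | 36 |
| FP6 (E2M3) | 60 | 32 | 7.7 | 48 |
| INT8 | 127 | 64 | 11.2 | 69 |
| FP8 (E4M3) | 229376 | 32 | 478 | 2875 |

Every row has $B\le L^2$, so the range of the elements determines the factor up to a constant. Formats of equal bit-width can differ widely: the lower bound for E4M3 is almost seven times the upper bound for INT8.

## 5 Discussion

Our results suggest two design rules. Sparsity groups should be nested in scaling blocks, because this bounds the interplay at every layer size. A compression pipeline should also be able to revise the mask and the scales together. Pruning first is safe for the tensor error, but Theorem 3.9 shows that it is not safe for the output error.

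The extremal matrices are exactly representable in the dense format, and they mix ordinary blocks with outlier blocks. The bounds are therefore most relevant when a checkpoint that is already quantized is to be pruned.

The analysis has limits. It concerns one layer and worst-case weights, and it does not predict the perplexity of a given model. The factor $\Gamma$ is a supremum over spectra, and a particular spectrum may allow a smaller one. We have not determined the exact dependence on $M/N$, or whether $\kappa$ and $\Lambda$ must multiply in Theorem 3.11. The constants of our efficient algorithms are large.

## 6 Conclusion

We determined how far sparsity and quantization can be from orthogonal at the output of a layer. For 2:4 sparsity inside shared-scale blocks, the optimal errors are subadditive up to a factor $\Theta(\sqrt{L+B/L})$, and no algorithm improves on this order. For unstructured sparsity across blocks, the factor grows with the layer. Neither sequential order attains the bounded factor, while merging and joint optimization do.

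# Appendix

## A Proofs for the mathematical analysis

### A.1 Preliminaries

We use three published results.

**(T1)** (Marcus et al., 2015, Theorem 1.4.) Let $v_i$ be independent, finitely supported random vectors with $\sum_i\mathbb Ev_iv_i^\top=I$ and $\mathbb E|v_i|^2\le\varepsilon$. Then some outcome has $\|\sum_iv_iv_i^\top\|\le(1+\sqrt\varepsilon)^2$. The same conclusion holds when $\sum_i\mathbb Ev_iv_i^\top\preceq I$, by adding short deterministic vectors.

**(T2)** (Ezeunala & Jiang, 2026, Theorem 1.1.) Given rational Hermitian matrices $H_i$ of rank at most one, a deterministic polynomial-time algorithm finds signs $s_i$ with $\|\sum_is_iH_i\|\le13\|\sum_iH_i^2\|^{1/2}$.

**(T3)** (Srinivasan, 2001.) Given $p\in[0,1]^M$ with integer sum $N$, one can efficiently sample a set of exactly $N$ positions whose indicators have means $p_j$ and pairwise nonpositive covariances.

For $Y\succeq0$, let $f(Y)=\max\operatorname{tr}(HY)$ over symmetric $H$ with eigenvalues $\lambda$. Thus $\|E\|_\lambda^2=f(E^\top E)$. The function $f$ is convex, monotone, positively homogeneous and invariant under orthogonal conjugation. If $\phi_k$ is the sum of the $k$ largest eigenvalues and $\lambda_{n+1}=0$, then
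$$f=\sum_{k\le n}(\lambda_k-\lambda_{k+1})\,\phi_k .$$
We define $\phi_k$ and $f$ on nonnegative vectors in the same way, using the largest entries and padding with zeros if necessary. We need the following facts.

- **(F1)** Keeping only the diagonal blocks of $Y$ does not increase $f$. Neither does averaging a diagonal matrix over the parts of a partition. Both operations are averages of orthogonal conjugations.
- **(F2)** The vector $\rho$ of squared row norms of $E$ satisfies $f(\rho)\le\|E\|_\lambda^2$. Indeed, $\rho$ is the diagonal of $EE^\top$, so $\phi_k(\rho)\le\phi_k(EE^\top)$.
- **(F3)** $f(Y)\ge\big(\frac1n\sum_k\lambda_k\big)\operatorname{tr}Y$, by averaging over $H$.

**Lemma A.1 (Row selection).** *Let $\xi_1,\dots,\xi_m$ be finitely supported random vectors in $\mathbb R^n$, with $\Sigma=\sum_i\mathbb E\xi_i\xi_i^\top$ and $\mathbb E|\xi_i|^2\le\rho_i$. In each part below, $X$ is a matrix whose $i$th row is a possible outcome of $\xi_i$.*

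*(a) Some $X$ has $\|X\|\le\|\Sigma\|^{1/2}+(\max_i\rho_i)^{1/2}$.*

*(b) Some $X$ has $\|X\|_\lambda^2\le8f(\Sigma)+34f(\rho)$ for all $\lambda$.*

*(c) Suppose that the $\rho_i$ are known and that the $\xi_i$ are rational and efficiently samplable. In expected polynomial time, and with probability at least $0.99$, one can find $X$ with $\|X\|_\lambda^2\le C'(f(\Sigma)+f(\rho))$ for all $\lambda$. Here $C'$ is universal.*

*Proof.* We may take the $\xi_i$ to be independent and $\Sigma\ne0$. Part (a) is (T1) applied to $\xi_i/\|\Sigma\|^{1/2}$.

For (b), set aside the rows with $\rho_i=0$, which are zero. Condition each remaining $\xi_i$ on $|\xi_i|^2\le2\rho_i$. This event has probability at least $1/2$, so the second-moment matrix at most doubles.

Define the levels $I_\ell=\{i:2^{\ell-1}<\rho_i\le2^\ell\}$ and put $\varepsilon_\ell=2^{\ell+1}$. Let $\Sigma_\ell$ be the sum of the conditioned second moments over $I_\ell$, so that $\sum_\ell\Sigma_\ell\preceq2\Sigma$. For $i\in I_\ell$, the vectors $(\Sigma_\ell+\varepsilon_\ell I)^{-1/2}\xi_i$ have norm at most one, and their second moments sum to at most $I$. Hence (T1) gives outcomes $x_i$ with
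$$\sum_{i\in I_\ell}x_ix_i^\top\preceq4(\Sigma_\ell+\varepsilon_\ell I).\tag{2}$$

Fix $k$, and let $\theta$ be the $k$th largest entry of $\rho$. The levels with $2^{\ell-1}\ge\theta$ contain fewer than $k$ rows in total. These rows contribute at most $2\phi_k(\rho)$ to the trace of $X^\top X$. Over the other levels, $\sum_\ell\varepsilon_\ell\le8\theta$, so by (2) their contribution to $X^\top X$ is at most $8\Sigma+32\theta I$. Since $k\theta\le\phi_k(\rho)$,
$$\phi_k(X^\top X)\le8\phi_k(\Sigma)+34\phi_k(\rho).$$
The outcomes do not depend on $k$, which proves (b).

For (c), we perform the conditioning by rejection sampling. It then suffices to obtain (2) efficiently with another universal constant. Fix a level and drop its subscript from $\varepsilon$. Draw $r$ independent samples $x_{ik}$ of each row, where $r\ge\max(100m,2^{16})$ is a power of two. The matrix $Y=r^{-1}\sum_{i,k}x_{ik}x_{ik}^\top$ satisfies
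$$\mathbb E\|Y-\Sigma_\ell\|_F^2\le|I_\ell|\,\varepsilon^2/r .$$
By Markov's inequality, with probability at least $0.99$ we have $Y\preceq\Sigma_\ell+\varepsilon I$ at every level.

An LDL factorization with rounded pivots gives a rational square matrix $G$ with
$$\tfrac18(Y+\varepsilon I)^{-1}\preceq G^\top G\preceq\tfrac12(Y+\varepsilon I)^{-1}.$$
Put $v_{ik}=(Gx_{ik},\,e_i/2)$, where $e_i$ is a new coordinate vector reserved for row $i$. Then $|v_{ik}|\le1$. The matrix $r^{-1}\sum v_{ik}v_{ik}^\top$ is at most twice its block diagonal, hence at most $I$. Its diagonal entry at each new coordinate is $1/4$.

Starting with all samples and $j=\log_2r$, maintain $T_j=2^{-j}\sum vv^\top$, where the sum runs over the retained samples. Apply (T2) to the summands and retain those with positive sign. As long as $T_j\preceq2I$, this gives
$$\|T_{j-1}-T_j\|\le13\cdot2^{(1-j)/2}.$$
These bounds sum to less than $1/4$ over $j\ge16$. We can therefore continue down to $T_{15}\preceq2I$, whose diagonal entries at the new coordinates are still positive. So every row retains a sample. Choosing one retained sample $x_i$ per row gives
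$$\sum_{i\in I_\ell}x_ix_i^\top\preceq2^{16}(G^\top G)^{-1}\preceq2^{20}(\Sigma_\ell+\varepsilon I).\qquad∎$$

### A.2 Proof of Theorem 3.6

Let $D=Z-V$. We construct a random sparse and quantized replacement for each block of $Z$, independently across blocks. Fix a block and measure its entries in units of its scale, so that $Z_j\in A$.

In each group choose $N$ positions that contain the support of $V$, and call them *heads*. Call the other positions *tails*. At a tail, $D_j=Z_j$ is an integer, so
$$|Z_j|\le D_j^2.\tag{3}$$

**Forming cells.** Give each head $K-1$ places. Assign the tails of its group to distinct places uniformly at random. This is possible because $M-N\le N(K-1)$. A head together with its tails is a *cell*. For a cell, let $a$ be the magnitude of its head and let $\tau$ be the sum of the magnitudes of its tails. Then $a\le L$ and $a+\tau\le KL$.

A given tail shares a cell with any other given position of its group with probability at most $1/N$. Let $\tau(j)$ be the value of $\tau$ for the cell containing $j$, and let $g$ be the group of $j$. By (3),
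$$\mathbb E\,\tau(j)\le D_j^2+|D_g|^2/N.\tag{4}$$
If $\beta$ denotes the block, (3) also gives $\sum_{\text{cells}}\tau\le|D_\beta|^2$.

We now perform three steps, each of which preserves conditional means. Within a step, all random choices are independent. Cells that are entirely zero are left unchanged.

**Step 1: exchange.** In each cell choose a survivor $j$ with probability $|Z_j|/(a+\tau)$. Give it the value $\operatorname{sgn}(Z_j)(a+\tau)$, and set the other entries of the cell to zero.

The covariance of this step has diagonal entries $|Z_j|(a+\tau-|Z_j|)$ and off-diagonal entries $-Z_jZ_k$. It is diagonally dominant, so it is at most twice its diagonal. The diagonal entry of the head is $a\tau\le L\tau$. That of a tail is at most $(K-1)L|Z_j|$. Hence the covariance on the cell is at most $2(K-1)L\tau I$, and its trace is at most $KL\tau$.

**Step 2: boost.** With probability $\tau/(KL-a)$, *boost* the magnitude of the survivor to $KL$. Otherwise lower it to $a$. The mean magnitude remains $a+\tau$, and the variance is $\tau(KL-a-\tau)\le KL\tau$. By a union bound, the block contains a boost with probability at most $|D_\beta|^2/((K-1)L)$.

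**Step 3: rescale.** If there was no boost, every entry lies in $A$ and we stop. Otherwise we multiply the scale by $K$. The boosted entries already lie in $KA$. By (1), an element of $A$ can be rounded to $2A$ without bias and with variance at most one. We round each remaining entry successively to $2A,4A,\dots,KA$. The total variance per entry is at most
$$1+4+\dots+K^2/4=(K^2-1)/3 .$$

The result is quantized. It has at most one nonzero per cell, so it is also sparse.

**Second moments.** Let $\xi_i$ be the total change in row $i$. Given the cells, the three increments are martingale differences, so their second moments add. Therefore $\mathbb E\xi_i\xi_i^\top$ is at most the diagonal matrix with entries
$$(3K-2)L\Big(D_{ij}^2+\frac{|D_{ig}|^2}{N}\Big)+\frac{K+1}{3L}\,|D_{i\beta}|^2 ,$$
where $g$ and $\beta$ are the group and block of column $j$. Both sides of this bound are quadratic in the unit of measurement, so it also holds in the original units. Adding the traces of the three steps gives
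$$\mathbb E|\xi_i|^2\le\Big(2KL+\frac{(K+1)B}{3L}\Big)|D_i|^2\le K^2\Lambda|D_i|^2=:\rho_i .$$

Let $c$ be the vector of squared column norms of $D$. Let $\Pi_M$ and $\Pi_B$ denote averaging over groups and over blocks. Summing over rows gives $\Sigma\preceq\Delta$, where
$$\Delta=\operatorname{diag}\Big((3K-2)L\big(c+\tfrac MN\Pi_Mc\big)+\tfrac{(K+1)B}{3L}\,\Pi_Bc\Big).$$
We have $M/N\le K$ and $(3K-2)(K+1)\le4K^2$. Facts (F1) and (F2) now give, for every $\lambda$,
$$f(\Delta)\le4K^2\Lambda\|D\|_\lambda^2,\qquad f(\rho)\le K^2\Lambda\|D\|_\lambda^2.\tag{5}$$

Take $X$ from Lemma A.1 and put $U=Z+X$. Part (b) gives $\|X\|_\lambda^2\le66K^2\Lambda\|D\|_\lambda^2$ for all $\lambda$. Part (a) gives $\|X\|\le3K\sqrt\Lambda\|D\|$, and part (c) gives the algorithm. The bound on $J_\lambda$ follows from
$$\|W-U\|_\lambda\le\|W-Z\|_\lambda+\|X\|_\lambda,\qquad\|D\|_\lambda\le\|W-V\|_\lambda+\|W-Z\|_\lambda$$
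by taking infima over $V$ and $Z$. ∎

### A.3 Proof of Theorem 3.7

For 2:4 sparsity, Theorem 3.6 gives $\Gamma\le1+18\sqrt\Lambda\le19\sqrt\Lambda$. We turn to the lower bounds, working in the operator norm.

**The construction.** Let $d=4^k$ and $h=(\mathbf 1\mathbf 1^\top-2I_4)^{\otimes k}$. This $d\times d$ matrix has entries $\pm1$, satisfies $hh^\top=dI$, and has all row sums equal to $\sqrt d$. Call $(x,y)$ *light* if $h_{xy}=1$, and *heavy* otherwise. At least half of the positions in each row are light. Let $P=4d$.

The matrix $W$ has $d$ rows, each with $d$ blocks. Block $y$ of row $x$ is zero outside its first group, which we call the *test group*.

- In a light block, the test group is $(1,L,\dots,L,0,\dots,0)$, with $N$ entries equal to $L$.
- In a heavy block, the test group is zero except for an *anchor* $PL$ at position $N+2$.

The scales $1$ and $P$ represent $W$ exactly, so $Q=0$. To make $W$ sparse, delete the $1$ in each light block and put a $1$ in the first position of each heavy block. The error is $h$ padded with zero columns, so $S\le\sqrt d$.

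Let $U$ be sparse and quantized, and put $E=W-U$, $t=\|E\|$ and $w=t/\sqrt d$. We bound $w$ from below, uniformly in $U$, as $d\to\infty$. We may assume $t\le d$, since otherwise $w>\sqrt d$.

In a heavy block the anchor has error at most $d$. The scale $s$ of that block therefore satisfies $sL\ge PL-d$, which gives $s\ge3d$. Any other nonzero entry of the block would have error greater than $d$. Thus
$$E\text{ vanishes in every heavy block, except possibly at the anchor.}\tag{6}$$

**The term $L$.** For each block, let $F$ be the error at its first position and let $\mathcal E$ be its total squared error. In a light block there are two cases. If the first entry is deleted, then $F=1$ and $\mathcal E\ge1$. Otherwise an entry $L$ is deleted, and $\mathcal E\ge L^2+F^2$. In both cases
$$\mathcal E\ge2L-1-2(L-1)F ,$$
where the second case uses $(F+L-1)^2\ge0$.

The values $F$ form a $d\times d$ submatrix of $E$, so their sum is at most $dt$. By (6), only light blocks contribute to this sum. The values $\mathcal E$ sum to at most $dt^2$. There are at least $d^2/2$ light blocks, and averaging over them gives
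$$2w^2+\frac{4(L-1)w}{\sqrt d}\ge2L-1 .$$
Letting $d\to\infty$ proves $\Gamma^2\ge L-1/2$.

**The term $B/L$.** Now take 2:4 sparsity and $B\ge8$. Put $r=\lfloor B/8\rfloor$ and $\nu=2r$, so that $\nu\ge B/6$. Stack $r$ copies of the construction, where copy $c$ uses the $c$th group of each block as its test group. In every light block, also set the groups $r+1,\dots,2r$ to $(1,1,0,0)$. We call these $\nu$ entries equal to one the *fillers*.

We still have $Q=0$. The sparse approximation described above now has an error consisting of $r$ copies of $h$ on disjoint rows and columns, so $S\le\sqrt d$. Define $U,E,t,w$ as before. Property (6) continues to hold.

Consider a light block with scale $s$. Let $F'$ be the sum of the errors at the first three positions of its test group, and let $\mu$ be the mean error of its fillers. At most two entries of the test group survive, and each is at most $Ls$. Hence
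$$F'\ge1-2L(s-1).$$
A stored filler $u$ is an integer multiple of $s$, so $u^2\ge su$. In terms of its error $e=1-u$, this says $e^2\ge(s-1)(1-e)+e$. Averaging over the fillers gives
$$\mathcal E/\nu\ge(s-1)(1-\mu)+\mu .$$
If $\mu\le1/2$, it follows that $s-1\le2(\mathcal E/\nu+|\mu|)$. If $\mu>1/2$, then $F'\ge-\sqrt{3\mathcal E}\ge-4\mu\sqrt{\mathcal E}$ and $1-4L\mu<0$. In both cases,
$$F'\ge1-\frac{4L\mathcal E}{\nu}-4L|\mu|-4|\mu|\sqrt{\mathcal E}.\tag{7}$$

There are at least $rd^2/2$ light blocks. Writing $\langle\cdot\rangle$ for the average over them, we have three estimates.

- Each of the $rd$ rows has squared error at most $t^2$, so $\langle\mathcal E\rangle\le2w^2$. Every light block has $\mathcal E\ge1$, so $w\ge1/\sqrt2$.
- Apply $E$ to the normalized indicator of the filler columns of a fixed block $y$. This gives $\nu\sum\mu^2\le t^2$, where the sum is over the light blocks in those columns. Summing over $y$ gives $\langle\mu^2\rangle\le2w^2/(r\nu)=4w^2/\nu^2$.
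- In each copy, the sums of the first three test errors form a $d\times d$ matrix of norm at most $\sqrt3\,t$. By (6) it vanishes at heavy positions, so $\langle F'\rangle\le2\sqrt3\,w/\sqrt d$.

Averaging (7) and applying the Cauchy–Schwarz inequality yields
$$\frac{2\sqrt3\,w}{\sqrt d}\ge1-\frac{8Lw^2+8Lw+8\sqrt2\,w^2}{\nu}\ge1-\frac{32Lw^2}{\nu}.$$
The last step uses $w\le\sqrt2\,w^2$ and $L\ge1$. Letting $d\to\infty$ gives
$$\Gamma^2\ge\frac{\nu}{32L}\ge\frac{B}{192L}.$$
For $B=4$, the bound $\Gamma^2\ge B/(192L)$ follows from $\Gamma^2\ge L/2$. Combining the two terms gives $\Lambda\le194\,\Gamma^2$, and hence $\Gamma\ge\sqrt\Lambda/14$. ∎

### A.4 Proof of Theorem 3.8

Let $d=m$, and take $h$ and $P$ from Appendix A.3. The matrix $W$ has $d$ rows, each with $d$ groups.

- In a light group, the first block is $(1,-1,0,\dots,0)$. Exactly $N$ of the remaining entries equal $PL$, and the others are zero.
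- In a heavy group, the first $N$ entries equal $PL$, and the others are zero.

Every block is representable, so $Q=0$. To make $W$ sparse, delete the pair $(1,-1)$ from each light group and add $(1,-1)$ to the first two entries of each heavy group. The error is $h\otimes(1,-1,0,\dots,0)$, so $S\le\sqrt{2d}$. Since $W$ is not sparse, $S>0$.

Let $U$ be sparse and quantized with error $t$. We show that $t\ge d/\sqrt2$, and may assume $t\le d$. All entries $PL$ must survive. They exhaust the sparsity budget, so every pair $(1,-1)$ is deleted.

In a heavy group, the first block has scale at least $3d$, as in the proof of (6). Its first two stored entries differ by a multiple of that scale, and by at most $2d$. They are therefore equal.

Let $F_{xy}$ be the first error of group $(x,y)$ minus its second error. Then $F$ equals $2$ at light positions and $0$ at heavy ones, so $\|F\|\ge d$. Also $\|F\|\le\sqrt2\,t$. Hence $J\ge d/\sqrt2\ge\frac12\sqrt d\,(S+Q)$.

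For 50% unstructured sparsity, use the same matrix with $M=2B$ and $N=B$. Exactly half of the entries in each row equal $PL$, so the argument is unchanged. ∎

### A.5 Proof of Theorem 3.9

Use the first construction of Appendix A.3 with $d=m$, and let $V$ be the sparse approximation described there. Theorem 3.6 with $Z=W$ gives item 1.

For item 2, consider any sparse matrix with error at most $\sqrt d$. Define $F$ and $\mathcal E$ for each of its blocks as in Appendix A.3. We claim that
$$\mathcal E_{xy}\ge1-2(F_{xy}-h_{xy}),\tag{8}$$
with equality only if the block agrees with $V$. There are three cases.

- In a heavy block, $\mathcal E\ge F^2\ge-1-2F$. Equality requires $F=-1$ and no other error.
- In a light block whose first entry is deleted, $F=1$ and $\mathcal E\ge1$. Equality requires no other error.
- In any other light block, $\mathcal E\ge L^2+F^2>3-2F$, because $L\ge3$.

The values $F$ sum to at most $d^{3/2}$, which is the sum of the entries of $h$. The right sides of (8) therefore sum to at least $d^2$. The left sides sum to at most $d^2$, since each row has squared error at most $d$. So equality holds in every block, and $V$ is the unique optimum.

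Now let $U$ be quantized and vanish wherever $V$ does. If its error exceeds $d$, we are done. Otherwise (6) applies, and $F$ is the indicator matrix of the light positions. Its norm is at least $d/2$.

For item 3, deleting entries of $W$ produces a nonnegative error matrix. In every light block, the errors at the first $N+1$ positions sum to at least one. The $d\times d$ matrix of these sums therefore has norm at least $d/2$. Its norm is at most $\sqrt{N+1}$ times that of the error. ∎

### A.6 Proof of Theorem 3.10

**The program.** For each row $i$ and block $\beta$, introduce nonnegative variables $y_s$ and $z_{jsa}$, for $s\in\mathcal S$, $j\in\beta$ and $a\in A$. We suppress the indices $i$ and $\beta$. The variable $y_s$ is the probability of using scale $s$. The variable $z_{jsa}$ is the probability of using that scale and storing $a$ in a slot at position $j$. For all scales $s$, positions $j$ and groups $g\subset\beta$, impose
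$$\sum_{s'}y_{s'}=1,\qquad\sum_az_{jsa}\le y_s,\qquad\sum_{j\in g}\sum_az_{jsa}=Ny_s .$$
A slot may store zero. Define the linear expressions
$$u_s=\Big(y_sW_{ij}-\sum_az_{jsa}\,sa\Big)_{j\in\beta},$$
$$t_{ij}=\sum_s\Big[\Big(y_s-\sum_az_{jsa}\Big)W_{ij}^2+\sum_az_{jsa}(W_{ij}-sa)^2\Big].$$
Let $\bar E$ be the matrix whose block $(i,\beta)$ is $\sum_su_s$, and put
$$Y_1=\bar E^\top\bar E,\qquad Y_2=\bigoplus_\beta\sum_{i,s}\frac{u_su_s^\top}{y_s},\qquad Y_3=\operatorname{diag}\Big(\sum_it_{ij}\Big),\qquad\rho_i=\sum_jt_{ij}.$$
Terms with $y_s=0$ are zero. The program is
$$R^2=\min\ \max\{f(Y_1),\,f(Y_2),\,f(Y_3),\,f(\rho)\}.$$
It is convex, because $Y_1$ and $Y_2$ are matrix-convex in the variables and $f$ is convex and monotone.

**Lower bound.** A sparse and quantized matrix with error $E$ gives an integral feasible point. At that point $Y_1=E^\top E$, the matrix $Y_2$ is its block diagonal, and $Y_3$ is its diagonal. The vector $\rho$ lists the squared row norms of $E$. By (F1) and (F2), $R\le\|E\|_\lambda$.

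**Rounding.** Given a feasible point, sample the blocks independently. In each block, first draw $s$ with probability $y_s$. Next, independently in each group, use (T3) to choose $N$ slots with marginals $\sum_az_{jsa}/y_s$. Finally, independently give each chosen slot $j$ the value $sa$ with probability proportional to $z_{jsa}$. Let $\xi_i$ be the resulting error of row $i$. Then $\mathbb E\xi_i=\bar E_i$ and $\mathbb E\xi_{ij}^2=t_{ij}$.

Condition on the scale of a block. The covariance of its slot indicators has zero row sums and nonpositive off-diagonal entries, so it is at most twice its diagonal. The covariance of the error is obtained from it by conjugating with the diagonal matrix of mean stored values and adding a nonnegative diagonal matrix. It is therefore also at most twice its diagonal.

The conditional mean of the error in the block is $u_s/y_s$. The law of total covariance and the independence of the blocks give
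$$\Sigma=\sum_i\mathbb E\xi_i\xi_i^\top\preceq Y_1+Y_2+2Y_3 .$$
At an optimal point, $f(\Sigma)\le4R^2$ and $f(\rho)\le R^2$. Lemma A.1(b) gives $J_\lambda^2\le66R^2$, and part (a) gives $J\le3R$ for the operator norm.

**Computation.** The ellipsoid method finds a rational feasible point of value at most $(R+\eta)^2$ in time polynomial in the input length and $\log(1/\eta)$. Lemma A.1(c) then gives error at most $\sqrt{5C'}\,(R+\eta)$.

Every nonzero error is at least $\gamma$, where $\gamma$ is $\sqrt{\lambda_1}$ times the least nonzero value of $|W_{ij}-sa|$. Choose $\eta$ of polynomial bit length with $\eta<\gamma/\sqrt{5C'}$, where we may assume $C'\ge1$. If $J_\lambda=0$, the output error is below $\gamma$ and hence zero. Otherwise $\eta\le J_\lambda$, and the output error is at most $2\sqrt{5C'}\,J_\lambda$. ∎

### A.7 Proof of Theorem 3.11

Given a sparse $V$ and a quantized $Z$, take the random rows $\xi_i$ from Appendix A.2. Since $\Sigma\preceq\Delta$ and $\Delta$ is diagonal, (F3) and (5) give
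$$\sum_i\mathbb E\,\xi_i^\top H_0\xi_i\le\max_j(H_0)_{jj}\operatorname{tr}\Delta\le\kappa f(\Delta)\le4\kappa K^2\Lambda\|D\|_\lambda^2 .$$
Condition each row on the event that $\xi_i^\top H_0\xi_i$ is at most twice its mean. This at most doubles $\Sigma$ and $\rho$. Lemma A.1(b), applied to the conditioned rows, gives outcomes with
$$\mathcal L(X)^2\le(8\kappa+132)K^2\Lambda\,\mathcal L(D)^2 .$$
Since $\mathcal L$ is a norm and $K\sqrt\Lambda\ge2$, we obtain
$$J\le Q+K\sqrt{(8\kappa+132)\Lambda}\,(S+Q)\le12K\sqrt{(1+\kappa)\Lambda}\,(S+Q).$$

For the lower bound, let $W$ be a single row with one light block and one heavy block from the first construction of Appendix A.3. Take $P\ge1$ to be a power of two greater than $2\sqrt\kappa$, and let
$$H_0=\begin{pmatrix}I_B&I_B\\ I_B&I_B\end{pmatrix},\qquad\lambda=(1/\kappa,\dots,1/\kappa).$$
If the two blocks have errors $e$ and $e'$, then
$$\mathcal L^2=|e+e'|^2+(|e|^2+|e'|^2)/\kappa .$$
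We have $Q=0$. Moving the $1$ from the light block to the first position of the heavy block gives $0<S\le\sqrt{2/\kappa}$.

Suppose that a sparse and quantized row has $\mathcal L<1$. Then all its errors are smaller than $\sqrt\kappa$ in magnitude, so the scale of its heavy block exceeds $P-\sqrt\kappa>\sqrt\kappa$. Hence $e'$ vanishes outside the anchor. One of the first $N+1$ entries of the light block is deleted, and $e+e'$ is at least one at that position. This contradicts $\mathcal L<1$. Therefore $J\ge1\ge\sqrt{\kappa/2}\,(S+Q)$. ∎
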